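\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\FF}{\mathbb F}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\hr}{\mathrm r}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Conditional Infimum, Frustrated Cycles\\ and Hidden Convexity in Low Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real quadratic form has a convex conditional infimum with respect to the
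squares of its variables exactly when its signed graph has no frustrated cycle.
We quantify what remains of this hidden convexity when there are frustrated
cycles. Given real or complex quadratic forms, let $\nu$ be the largest total
frustration of a family of vertex-disjoint cycles. We prove that convexity is
restored by letting each variable be a vector of dimension
$1+O(\nu\log^2(2+\nu))$. In that dimension the S-procedure is lossless, and the
semidefinite relaxation has a solution of at most that rank. The bound does not
depend on the number of variables, the number of constraints or the treewidth,
and it is optimal up to the logarithmic factor. For every phase pattern that
allows all real nonpositive off-diagonal entries, we determine the required
dimension up to an absolute constant factor.
\end{abstract}

\section{Introduction}

Some nonconvex quadratic problems are convex in disguise because of the signs of
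their coefficients alone. If all off-diagonal coefficients are nonpositive,
possibly after changing the signs of some variables, then the semidefinite
relaxation is exact for any number of constraints \cite{Zhang,KK,SL} (see
\cite{Xia} for other forms of hidden convexity). Chancelier and De~Lara call such
data \emph{block-signed}, and they prove a converse \cite[\S3.1.3]{CDL}: the
conditional infimum of a quadratic function with respect to the squares of its
variables is convex only in the block-signed case. In the signed graph of the
data, the dividing line is the absence of frustrated cycles.

This criterion does not say what is left of hidden convexity when there is little
frustration, for instance when the data are complex and every cycle is slightly
frustrated. There is a natural scale on which to ask the question. Replace each
of the $n$ variables by a vector of dimension~$r$, and products by inner
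products, as in \cite{Beck,BM}. The case $r=1$ is the original problem, and $r=n$
is its semidefinite relaxation. The least $r$ for which the conditional infimum
is convex is also the rank that can be guaranteed for a solution of the
relaxation.

The two classical bounds on this rank ignore signs. One grows as the square root
of the number of constraints \cite{Barvinok,Pataki}, and the other is the
treewidth plus one \cite{LV,MSFL}. Both can be arbitrarily large for block-signed
data, for which the answer is one. The results that do use signs concern small
ranks or special graphs. Tanigawa \cite{Tanigawa} obtains rank three for signed
graphs with no odd-$K_4$ minor. For complex data, exactness is known on trees and
on certain weakly cyclic graphs \cite{BGCL,SL}. Exact problems can also be glued
together \cite{KKA}. Finally, one can delete variables until the data are
block-signed, at the cost of one dimension each. For complex data this may
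require deleting almost all variables, however small the phases are.

In this paper, we bound the rank by the amount of frustration that can be packed
on disjoint cycles. A cycle whose gain has argument $\pm\varphi$, with
$0\le\varphi\le\pi$, is given the weight $\varphi/\pi$, and $\nu$ denotes the
largest weight of a family of vertex-disjoint cycles. For real data, $\nu$ is the
largest number of disjoint frustrated cycles. Our main result
(Theorem~\ref{th:nu}) is that the dimension
\[
1+O\bigl(\nu\log^2(2+\nu)\bigr)
\]
always suffices. To our knowledge, no bound in terms of $\nu$ alone was known,
even for real data with $\nu=1$. Such a bound cannot come from deleting
variables, since frustrated cycles do not have the Erd\H{o}s--P\'osa property
\cite{Reed}. The same packing number governs a tractable class of integer
programs \cite{FJWY}, where it is handled with graph minor theory; we use no such
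theory. Our second result (Theorem~\ref{th:tau}) gives the rank, up to an absolute
constant factor, for every pattern that extends the block-signed one. For example,
if the off-diagonal entries lie within an angle $\delta$ of the negative real
axis, the worst-case rank is of order $1+n\delta$.

The proof starts from a solution that cannot be improved on any edge of the graph.
A linear map with a small kernel stretches all the frustrated parts of this
solution. Once they are long, every edge of positive length can be improved, so
no such edge remains. The stretching step adapts the radial isotropic scaling of
Tyler \cite{Tyler} and Forster \cite{Forster}, a relative of Hersch's balancing
argument \cite{Hersch}; here the weights are themselves part of the fixed point.
The improving step uses angular cycle inequalities, which are classical in matrix
completion \cite{BJT,Tanigawa}, and a partition of unity of the kind used for
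Lipschitz extension \cite{JLS}.

In Sect.~\ref{se:def}, we introduce patterns and relate their rank to the
conditional infimum. In Sect.~\ref{se:main}, we state and prove the two main
theorems. In Sect.~\ref{se:appl}, we apply them to semidefinite relaxations,
ground states and the S-procedure. Sect.~\ref{se:concl} lists what remains open.
Appendix~\ref{se:app} treats tree decompositions and the computation of a
low-rank solution.

\section{Conditional infimum with respect to squared norms}
\label{se:def}

We define patterns and their frustration in \S\ref{ss:patterns}, and their hidden
convexity rank in \S\ref{ss:rank}. In \S\ref{ss:efficient}, we reduce the problem
of bounding this rank to a question on efficient configurations.

Throughout, $\FF$ is $\RR$ or $\CC$. Inner product spaces are finite-dimensional,
and inner products are conjugate-linear in the first argument. We write
$x_+=\max\{x,0\}$.

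\subsection{Definitions and examples of patterns}
\label{ss:patterns}

\begin{definition}
A \emph{pattern} $G$ is a finite loopless multigraph on $V=\{1,\dots,n\}$ in which
every oriented edge $e=(i,j)$ carries a \emph{gain} $g_e\in\FF$ with $|g_e|=1$,
the reversed edge carrying the conjugate gain. A Hermitian form
$q(w)=w^*\Lambda w$ on $\FF^n$ \emph{follows} $G$ if
\begin{equation}
\label{eq:follows}
q(w)=\sum_{i\in V}\lambda_i|w_i|^2-\sum_{e=(i,j)}\lambda_e\re(g_e\overline{w_i}w_j)
\qquad\text{with }\lambda_i\in\RR,\ \lambda_e\ge0,
\end{equation}
where each edge is counted once.
\end{definition}

Any finite family of Hermitian matrices $\Lambda^l$ follows a pattern: put an edge
$(i,j)$ of gain $-\Lambda^l_{ij}/|\Lambda^l_{ij}|$ for every nonzero entry with
$i<j$.

Paths and cycles have no repeated vertex, and two parallel edges form a cycle. The
gain $g(P)$ of a walk $P$ is the product of the gains of its oriented edges. The
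\emph{phase} of an edge or of a cycle is $\varphi=|\arg g|\in[0,\pi]$.

\begin{definition}
The \emph{frustration packing number} and the \emph{phase matching number} of a
pattern $G$ are
\[
\nu(G)=\frac1\pi\max_{\mathcal C}\sum_{C\in\mathcal C}\varphi(C),
\qquad
\tau(G)=\frac1\pi\max_{F}\sum_{e\in F}\varphi(e),
\]
where $\mathcal C$ ranges over families of vertex-disjoint cycles and $F$ over
matchings.
\end{definition}

The edges of disjoint cycles split into three matchings, so $\nu\le3\tau$. A
\emph{switching} replaces $g_e$ by $\omega_ig_e\overline{\omega_j}$ and $w_i$ by
$\omega_iw_i$, where $\omega_i\in\FF$ and $|\omega_i|=1$. It preserves $\nu$, but
may change $\tau$.

\begin{example}[Real data]
If $\FF=\RR$, a cycle is \emph{frustrated} when its gain is $-1$, and $\nu$ is the
largest number of disjoint frustrated cycles. We have $\nu=0$ exactly when a
switching makes all gains equal to~$1$. This is the block-signed case of
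\cite{CDL}.
\end{example}

\begin{example}[Projective grids]
\label{ex:proj}
Draw a graph in the projective plane, and sign it so that the frustrated cycles
are the one-sided ones. Any two of these meet, so $\nu\le1$. For fine grids, both
the treewidth and the number of vertices needed to meet all frustrated cycles are
arbitrarily large (compare the Escher walls of \cite{Reed}).
\end{example}

\begin{example}[Small phases]
\label{ex:sector}
If every edge has phase at most $\delta$, then $\tau\le n\delta/(2\pi)$. The graph
may be complete, and every cycle may have a nonzero phase.
\end{example}

\subsection{The hidden convexity rank}
\label{ss:rank}

A \emph{configuration} is a family $a=(a_i)_{i\in V}$ of vectors in an inner
product space over $\FF$. Its Gram matrix is given by $X_{ij}=\ip{a_j}{a_i}$. For
an edge $e=(i,j)$ and a form $q$ with matrix $\Lambda$, we set
\[
c_e(a)=\re\bigl(g_e\ip{a_i}{a_j}\bigr),
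\qquad
q(a)=\sum_{i,j}\Lambda_{ij}\ip{a_i}{a_j}=\tr(\Lambda X).
\]

\begin{definition}
A configuration $b$ \emph{dominates} $a$ if $\|b_i\|=\|a_i\|$ for every vertex and
$c_e(b)\ge c_e(a)$ for every edge. The \emph{hidden convexity rank} $\hr(G)$ is the
least $r$ such that every configuration is dominated by a configuration in
$\FF^r$.
\end{definition}

This is a version, for patterns, of the Gram dimension of \cite{LV}. If $b$
dominates $a$, then $q(b)\le q(a)$ for every form $q$ that follows $G$.

Given forms $q_0,\dots,q_p$, consider the function on $\RR^n\times\RR^p$
\[
h_r(t,\beta)=\inf\bigl\{q_0(a)\bigm| a\in(\FF^r)^n,\
\|a_i\|^2=t_i\ (i\in V),\ q_l(a)\le\beta_l\ (1\le l\le p)\bigr\}.
\]
In the language of \cite{CDL}, it is the conditional infimum of $q_0$ with respect
to the squared norms and to the epigraphic correspondence of $(q_1,\dots,q_p)$.
The case $\FF=\RR$, $r=1$, $p=0$ is the one characterized there. The function
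$h_n$ is the value function of the semidefinite relaxation, hence is convex.

\begin{proposition}
\label{pr:equiv}
For a pattern $G$ and an integer $r\ge1$, the following are equivalent:
\begin{enumerate}
\item $r\ge\hr(G)$;
\item $h_r=h_n$ for all $p$ and all forms $q_0,\dots,q_p$ that follow $G$;
\item $h_r$ is convex for all $p$ and all forms $q_0,\dots,q_p$ that follow $G$.
\end{enumerate}
\end{proposition}

\begin{proof}
Clearly, Item~1 implies Item~2, which implies Item~3. Assume Item~3. Take $q_0=0$,
and take the forms $-c_e$ as constraints. The domain of $h_r$ is then a convex
cone, so it is closed under addition. Every configuration $a$ is an orthogonal sum
of one-dimensional configurations. Hence
$\bigl((\|a_i\|^2)_i,(-c_e(a))_e\bigr)$ belongs to the domain, which means that $a$
is dominated by a configuration in $\FF^r$.
\end{proof}

\subsection{Efficient configurations}
\label{ss:efficient}

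A configuration $a$ is \emph{efficient} if every $b$ that dominates it satisfies
$c_e(b)=c_e(a)$ for all edges~$e$. A subspace $N$ of its ambient space is a
\emph{core} of $a$ if, for every edge $(i,j)$, the vectors $a_i$ and $a_j$ are
linearly dependent modulo $N$.

\begin{lemma}
\label{le:efficient}
\leavevmode
\begin{enumerate}
\item Every configuration is dominated by an efficient one.
\item If $a$ is efficient and $0\preceq M\preceq I$, then
$M^{1/2}a=(M^{1/2}a_i)_i$ is efficient.
\item If $a$ has a core $N$, then some configuration of dimension $1+\dim N$ has
the same norms as $a$ and the same inner products on all edges.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Maximize $\sum_ec_e$ over the compact set of Gram matrices of the dominating
configurations.

2. If $b$ dominates $M^{1/2}a$, then $b'_i=(b_i,(I-M)^{1/2}a_i)$ defines a
configuration that dominates $a$. Hence
$c_e(b)-c_e(M^{1/2}a)=c_e(b')-c_e(a)=0$.

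3. Write $a_i=x_i+y_i$ with $x_i\in N$ and $y_i\perp N$. On each connected
component $K$ of the subgraph induced by $\{i\mid y_i\ne0\}$, the vectors $y_i$ are
collinear, say $y_i=z_iv_K$ with $\|v_K\|=1$. Put $z_i=0$ when $y_i=0$. The
configuration $(x_i,z_i)\in N\oplus\FF$ has the required properties.
\end{proof}

Thus $\hr(G)\le1+m$ as soon as every efficient configuration has a core of
dimension at most~$m$.

\section{Hidden convexity in frustrated quadratic optimization}
\label{se:main}

The main results are stated in \S\ref{ss:statements}. After some metric
preliminaries in \S\ref{ss:lengths}, we carry out the stretching step in
\S\ref{ss:stretch} and the improving step in \S\ref{ss:improve}. The two steps are
combined in \S\ref{ss:proofs}.

\subsection{Main results}
\label{ss:statements}

\begin{theorem}
\label{th:nu}
Let $G$ be a real or complex pattern, and set
\begin{equation}
\label{eq:constants}
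k=\lfloor6\nu(G)\rfloor,\qquad
\rho=8\ln\bigl(1+\sqrt{8k+1}\bigr),\qquad
L=8\rho+16.
\end{equation}
Every efficient configuration has a core of dimension at most $64kL^2$.
Consequently, there is an absolute constant $C$ such that
\[
\hr(G)\le1+C\,\nu(G)\log^2\bigl(2+\nu(G)\bigr).
\]
\end{theorem}

We call a pattern \emph{full} if any two vertices are joined by an edge of
gain~$1$, possibly in parallel with other edges. Every real symmetric matrix with
nonpositive off-diagonal entries follows a full pattern.

\begin{theorem}
\label{th:tau}
For any real or complex pattern $G$, every efficient configuration has a core of
dimension at most $64\tau(G)$, so that $\hr(G)\le1+64\tau(G)$. If $G$ is full, then
\[
\frac{1+\tau(G)}4\le\hr(G)\le1+64\tau(G).
\]
\end{theorem}

Since $\nu\le3\tau$, every full pattern satisfies $\hr(G)\ge\nu(G)/12$. Hence
Theorem~\ref{th:nu} is optimal up to its logarithmic factor, over both fields. We
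have not tried to optimize the constants.

\subsection{Lengths and nets}
\label{ss:lengths}

The \emph{support} of a configuration $a$ is the subgraph $G^+$ of $G$ induced by
$V^+=\{i\mid a_i\ne0\}$. For $i,j\in V^+$, we set
\[
u_i=a_i/\|a_i\|,\qquad \angle(i,j)=\arccos|\ip{u_i}{u_j}|\in[0,\pi/2].
\]
This is the usual distance between lines, so it satisfies the triangle inequality.
The \emph{length} of an edge $e=(i,j)$ of $G^+$ is $d_e=\angle(i,j)$. The length
$d(S)$ of a subgraph $S$ of $G^+$ is the sum of the lengths of its edges.

\begin{lemma}
\label{le:net}
Let $S$ be a connected subgraph of $G^+$ and let $\varepsilon>0$. Consider a
pseudometric on $V(S)$ in which the ends of each edge $e$ of $S$ are at distance
at most $d_e$. There is a set $P\subset V(S)$ with
$|P|\le\max\{1,2d(S)/\varepsilon\}$ such that every vertex of $S$ is at distance
less than $\varepsilon$ from $P$. If $S$ is a cycle, the factor $2$ can be dropped.
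\end{lemma}

\begin{proof}
Let $P$ be a maximal set of vertices at mutual distances at least $\varepsilon$.
Some closed walk of length at most $2d(S)$, or $d(S)$ for a cycle, visits all the
vertices of $S$. If $|P|\ge2$, this walk has length at least $\varepsilon|P|$.
\end{proof}

\subsection{Stretching by a linear map}
\label{ss:stretch}

Fix a configuration $a$. Let $\mathcal M$ be the compact convex set of self-adjoint
operators $M$ on its ambient space with $0\preceq M\preceq I$. For
$M\in\mathcal M$, set $s_i(M)=\ip{a_i}{Ma_i}$. We write $u_i(M)$ and $\angle_M$ for
the unit vectors and the angles of the configuration $M^{1/2}a$. They are defined,
and continuous in $M$, wherever the relevant $s_i(M)$ are positive. Note that
\begin{equation}
\label{eq:ker}
\dim\ker M\le\tr(I-M).
\end{equation}
We use the cutoff function $\chi(x)=\min\{1,(x-1)_+\}$.

\begin{lemma}
\label{le:brouwer}
Let $\eta>0$. For $i\in V$, let $\mu_i\colon\mathcal M\to\RR_+$ be a continuous
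function that vanishes whenever $s_i(M)\le\eta$. Then some $M\in\mathcal M$
satisfies
\[
I-M=\sum_{i:\,\mu_i(M)>0}\mu_i(M)\,u_i(M)u_i(M)^*.
\]
\end{lemma}

\begin{proof}
The mapping
\[
M\longmapsto\Bigl(I+\sum_i\frac{\mu_i(M)}{\max\{s_i(M),\eta\}}\,a_ia_i^*\Bigr)^{-1}
\]
sends $\mathcal M$ continuously into itself. By Brouwer's theorem it has a fixed
point $M$, which is invertible. It remains to multiply the identity
$M^{-1}-I=\sum_{\mu_i>0}\mu_ia_ia_i^*/s_i$ by $M^{1/2}$ on both sides.
\end{proof}

With prescribed weights, we obtain a form of the Tyler--Forster scaling that needs
no general position assumption.

\begin{proposition}
\label{pr:fixedweights}
For every $\mu\in\RR_+^V$, there is $M\in\mathcal M$ such that
\[
\dim\ker M\le\sum_i\mu_i
\qquad\text{and}\qquad
\sum_{i:\,s_i(M)>0}\mu_i\,u_i(M)u_i(M)^*\preceq I.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{le:brouwer} to the functions $\mu_i\chi(s_i(M)/\eta)$. This gives
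$M_\eta$ with $\tr(I-M_\eta)\le\sum_i\mu_i$. Let $M$ be the limit of $M_\eta$ along
a sequence $\eta\to0$. The first claim follows from~\eqref{eq:ker}. If $s_i(M)>0$,
then $u_i(M_\eta)\to u_i(M)$, and eventually $\chi(s_i(M_\eta)/\eta)=1$. The second
claim follows because $I-M_\eta\preceq I$.
\end{proof}

When only a packing number is bounded, no suitable weights are available in
advance. We therefore let the fixed point place them on the subgraphs that are
still short.

\begin{proposition}
\label{pr:stretch}
Let $k\ge0$ be an integer and $L\ge1$. Let $\mathcal S$ be a family of connected
subgraphs of $G$, no $k+1$ of which are pairwise vertex-disjoint. There is
$M\in\mathcal M$ with $\dim\ker M\le64kL^2$ such that, in the configuration
$M^{1/2}a$, every member of $\mathcal S$ contained in the support has length
greater than $L$.
\end{proposition}

\begin{proof}
Fix $\eta>0$. For each pair $(S,P)$ with $S\in\mathcal S$, $P\subset V(S)$ and
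$1\le|P|\le4L$, define
\[
\mu_{S,P}(M)=\frac1\eta
\Bigl(\frac\pi6-\max_{i\in V(S)}\min_{p\in P}\angle_M(i,p)\Bigr)_+
\prod_{i\in V(S)}\chi\bigl(s_i(M)/\eta\bigr),
\]
with the value $0$ when some $s_i(M)$, $i\in V(S)$, vanishes. This function is
continuous on $\mathcal M$. Apply Lemma~\ref{le:brouwer} with
$\mu_i=\sum_{(S,P):\,i\in P}\mu_{S,P}$. We obtain $M_\eta$ such that, all quantities
being evaluated at $M_\eta$,
\begin{equation}
\label{eq:balanced}
\sum_{(S,P)\text{ active}}\mu_{S,P}\sum_{p\in P}u_pu_p^*=I-M_\eta\preceq I.
\end{equation}
Here a pair is called \emph{active} if $\mu_{S,P}>0$. For an active pair, every
vertex of $S$ is within angle $\pi/6$ of $P$.

Choose a maximal family of active pairs whose subgraphs are pairwise
vertex-disjoint. It has at most $k$ members, so the union $Q$ of their sets $P$ has
at most $4kL$ elements. By maximality, the subgraph of any active pair $(S,P)$
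shares a vertex with one of the chosen subgraphs. Hence there are $p\in P$ and
$q\in Q$ at angle at most $\pi/3$, that is, with $|\ip{u_p}{u_q}|^2\ge1/4$. Testing
\eqref{eq:balanced} on the vectors $u_q$, $q\in Q$, and summing, we get
$\frac14\sum\mu_{S,P}\le|Q|$. Taking the trace in \eqref{eq:balanced} as well, we
conclude that
\begin{equation}
\label{eq:mass}
\sum_{(S,P)}\mu_{S,P}(M_\eta)\le16kL,
\qquad
\tr(I-M_\eta)\le64kL^2.
\end{equation}

Let $M$ be the limit of $M_\eta$ along a sequence $\eta\to0$. By \eqref{eq:ker},
$\dim\ker M\le64kL^2$. Suppose that some $S\in\mathcal S$ lies in the support of
$M^{1/2}a$ and has length at most $L$. Lemma~\ref{le:net} gives a set $P$ with
$|P|\le12L/\pi\le4L$ and $\max_i\min_p\angle_M(i,p)<\pi/6$. Then
$\mu_{S,P}(M_\eta)\to+\infty$, which contradicts~\eqref{eq:mass}.
\end{proof}

\subsection{Improving a stretched configuration}
\label{ss:improve}

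In this subsection, $a$ is any configuration, with the notation of
\S\ref{ss:lengths}. For an edge $e$ of $G^+$, set
\[
\gamma_e=\sqrt{c_e(u)^2+\tfrac12\sin^2d_e}.
\]
We have $c_e(u)\le\gamma_e\le1$, and the first inequality is strict if $d_e>0$.

\begin{definition}
A subgraph $H$ of $G^+$ is \emph{flat} if there are complex numbers $z_i$ of
modulus one, $i\in V(H)$, such that $\re(g_e\overline{z_i}z_j)\ge\gamma_e$ for
every edge $e=(i,j)$ of $H$. A connected subgraph $S$ of $G$ is \emph{heavy} if
$\nu(S)\ge1/6$.
\end{definition}

Both notions are invariant under switching.

\paragraph{Two criteria for flatness.}

\begin{lemma}
\label{le:flat}
Let $H$ be a subgraph of $G^+$. Suppose that $g_e=e^{\ii\alpha_e}$ on $H$, where the
real numbers $\alpha_e$ change sign when $e$ is reversed. Suppose also that the sum
$\alpha(C)$ of these numbers along any oriented cycle $C$ of $H$ satisfies
\[
|\alpha(C)|\le\max\{\pi/2,\ d(C)/2\}.
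\]
Then $H$ is flat.
\end{lemma}

\begin{proof}
For $e=(i,j)$, let $\zeta_e=g_e\ip{u_i}{u_j}$, so that $\re\zeta_e=c_e(u)$ and
$|\zeta_e|=\cos d_e$. Define $\ell_e\in[0,\pi/2]$ by $\cos2\ell_e=\re(\zeta_e^2)$.
The identity $\re(\zeta^2)=2(\re\zeta)^2-|\zeta|^2$ gives $\cos\ell_e=\gamma_e$.
The inequality $\cos2\ell_e\le\cos^2d_e\le\cos d_e$ gives $\ell_e\ge d_e/2$.

We claim that $|\alpha(C)|\le\sum_{e\in C}\ell_e$ for every cycle $C$ of $H$. This
is clear if $|\alpha(C)|\le d(C)/2$, so assume that $|\alpha(C)|\le\pi/2$. Consider
the unit vectors $U_i=u_i\otimes u_i$ and the spherical distance
$D(U,U')=\arccos\re\ip U{U'}$. This distance is unchanged when both arguments are
multiplied by the same unit scalar, and $D(U_i,g_e^2U_j)=2\ell_e$. For a vertex $i$
of $C$, the triangle inequality along $C$ gives
\[
2|\alpha(C)|=D\bigl(U_i,g(C)^2U_i\bigr)\le2\sum_{e\in C}\ell_e,
\]
which proves the claim.

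Give each oriented edge the cost $\ell_e-\alpha_e$. By the claim, no closed walk
has negative cost. Shortest paths therefore provide potentials $\theta_i$ with
$\theta_j-\theta_i\le\ell_e-\alpha_e$ for every oriented edge $e=(i,j)$. Using both
orientations, we get $|\alpha_e+\theta_j-\theta_i|\le\ell_e$. The numbers
$z_i=e^{\ii\theta_i}$ show that $H$ is flat.
\end{proof}

\begin{lemma}
\label{le:local}
Let $H$ be a connected subgraph of $G^+$ with a rooted spanning tree, and let $T_x$
be the tree path from the root to $x$. Suppose that $T_x\cup P\cup T_y$ is not
heavy whenever $P$ is a path of $H$ from $x$ to $y$, or a cycle of $H$ through
$x=y$, with $d(P)\le8$. Then $H$ is flat.
\end{lemma}

\begin{proof}
After a switching, all tree edges have gain $1$. Let $P$ be as in the statement,
and let $S=T_x\cup P\cup T_y$. The closed walk that follows $T_x$, then $P$, then
$T_y$ backwards has gain $g(P)$, and it enters each vertex at most three times. Add
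loops of gain $1$ to its arcs until all in-degrees and out-degrees equal three. By
K\H{o}nig's theorem on regular bipartite multigraphs, the arcs split into three
families of vertex-disjoint directed cycles. A directed cycle that is a loop, or
that uses one edge twice, has gain $1$. The others are cycles of $S$, and in each
family their phases sum to at most $\pi\nu(S)<\pi/6$. We conclude that
\begin{equation}
\label{eq:positive}
\re g(P)>0.
\end{equation}

In particular, each edge of $H$ can be written $g_e=e^{\ii\alpha_e}$ with
$|\alpha_e|<\pi/2$. By induction on the number of edges, $|\alpha(P)|<\pi/2$ for
every path or cycle $P$ of length at most $8$. Indeed, adding the last edge gives a
sum in $(-\pi,\pi)$, whose cosine is positive by~\eqref{eq:positive}.

Now let $C$ be a cycle with $d(C)>8$. Cut it greedily into paths of length at most
$8$. All of them but the last have length greater than $8-\pi/2>6$, so their number
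is at most $1+d(C)/6\le7d(C)/24$. Hence $|\alpha(C)|\le7\pi d(C)/48\le d(C)/2$, and
Lemma~\ref{le:flat} applies.
\end{proof}

\paragraph{Gluing flat subgraphs.}

\begin{proposition}
\label{pr:improve}
Let $k,\rho,L$ be given by~\eqref{eq:constants}. Suppose that every heavy subgraph
of $G^+$ has length greater than $L$. Then $a$ is dominated by a configuration $b$
such that $c_e(b)>c_e(a)$ for every edge $e$ of $G^+$ with $d_e>0$.
\end{proposition}

\begin{proof}
Since $(k+1)/6>\nu(G)$, no $k+1$ heavy subgraphs are pairwise vertex-disjoint. Let
$\dist$ be the shortest path distance in $G^+$ for the lengths $d_e$, and let
$B(x)=\{y\in V^+\mid\dist(x,y)\le\rho\}$.

\medskip\noindent$\bullet$
We first construct sets $B_1,\dots,B_J\subset V^+$, with $J\le8k+1$, such that each
$B_s$ induces a flat subgraph and each ball $B(x)$ is contained in some $B_s$.

We maintain a set $D$ of centers still to be covered, initially $D=V^+$. Let $G'$
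be the subgraph induced by $\bigcup_{x\in D}B(x)$. If $G'$ has no heavy subgraph,
its components are flat by Lemma~\ref{le:local}. We then add $V(G')$ to the list
and stop.

Otherwise, let $S$ be a heavy subgraph of $G'$ of minimal length, and let $L'>L$ be
that length. By Lemma~\ref{le:net}, there are at most $8$ vertices $p$ of $S$ such
that every vertex of $S$ is within distance $L'/4$, measured in $G'$, of one of
them. For each such $p$, add to the list the set
\[
\{y\in V(G')\mid \dist_{G'}(p,y)\le L'/4+2\rho\}.
\]
This set induces a flat subgraph. To see it, take a shortest path tree rooted at
$p$. Each subgraph $T_x\cup P\cup T_y$ considered in Lemma~\ref{le:local} lies in
$G'$ and has length at most $L'/2+4\rho+8<L'$, so it is not heavy.

For $x\in D$, the ball $B(x)$ lies in $G'$ together with the shortest paths from
$x$ to its points. Hence, if $B(x)$ meets $S$, it is contained in one of the sets
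just added. Remove all such $x$ from $D$ and repeat. The new graph $G'$ is
contained in the old one and is disjoint from $S$. The successive subgraphs $S$ are
therefore pairwise disjoint, so there are at most $k$ of them, and $J\le8k+1$.

\medskip\noindent$\bullet$
Next, we construct a slowly varying partition of unity. For $i\in V^+$, set
\[
f_s(i)=\min\{\rho,\dist(i,V^+\setminus B_s)\},\qquad
\psi_s(i)=e^{f_s(i)/8}-1,\qquad
\kappa(i)=\frac{\psi(i)}{\|\psi(i)\|}\in\RR_+^J.
\]
Some $f_s(i)$ equals $\rho$, so $\|\psi(i)\|\ge e^{\rho/8}-1\ge\sqrt J$. Moreover,
$\kappa_s(i)>0$ implies $i\in B_s$. Let $e=(i,j)$ be an edge of $G^+$. From
$|f_s(i)-f_s(j)|\le d_e$ we get
$|\psi_s(i)-\psi_s(j)|\le(e^{d_e/8}-1)(\psi_s(i)+1)$. As $d_e\le\pi/2$, it follows
that
\[
\frac{\|\psi(i)-\psi(j)\|}{\|\psi(i)\|}
\le2(e^{d_e/8}-1)\le\frac{e^{\pi/16}}4\,d_e\le\frac{d_e}\pi\le\frac12\sin d_e.
\]
The left-hand side bounds the distance from $\kappa(i)$ to the line spanned by
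$\kappa(j)$. Therefore
\begin{equation}
\label{eq:partition}
\ip{\kappa(i)}{\kappa(j)}\ge\sqrt{1-\tfrac14\sin^2d_e}.
\end{equation}

\medskip\noindent$\bullet$
Finally, let $(z^s_i)_{i\in B_s}$ be numbers given by the flatness of $B_s$,
extended by zero outside $B_s$. Define $b_i=0$ for $i\notin V^+$, and
\[
b_i=\|a_i\|\,\bigl(\kappa_s(i)z^s_i\bigr)_{s=1,\dots,J}\in\CC^J
\qquad(i\in V^+).
\]
Then $\|b_i\|=\|a_i\|$ for all $i$, and $c_e(b)=c_e(a)=0$ for the edges outside
$G^+$. For an edge $e=(i,j)$ of $G^+$, flatness, \eqref{eq:partition} and
$\gamma_e\le1$ give
\[
\frac{c_e(b)}{\|a_i\|\|a_j\|}
\ge\ip{\kappa(i)}{\kappa(j)}\gamma_e
\ge\sqrt{\gamma_e^2-\tfrac14\sin^2d_e}
=\sqrt{c_e(u)^2+\tfrac14\sin^2d_e}.
\]
The last expression is at least $c_e(u)$, and is larger if $d_e>0$. When
$\FF=\RR$, we regard $\CC^J$ as $\RR^{2J}$. This does not change $c_e(b)$, because
the gains are real.
\end{proof}

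\subsection{Proofs of the main results}
\label{ss:proofs}

\begin{proof}[Proof of Theorem~\ref{th:nu}]
Let $a$ be efficient. Apply Proposition~\ref{pr:stretch} to the family of heavy
subgraphs of $G$, no $k+1$ of which are disjoint. We obtain $M$ with
$\dim\ker M\le64kL^2$ such that $M^{1/2}a$ satisfies the assumption of
Proposition~\ref{pr:improve}. But $M^{1/2}a$ is efficient, by
Lemma~\ref{le:efficient}. So all the edges of its support have length zero.

Thus $M^{1/2}a_i$ and $M^{1/2}a_j$ are linearly dependent for every edge $(i,j)$ of
$G$, which means that $\ker M$ is a core of $a$. The bound on $\hr(G)$ follows from
Lemma~\ref{le:efficient}, since $k\le6\nu(G)$ and $L=O(\log(2+\nu(G)))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tau}]
Write $g_e=e^{\ii\alpha_e}$ with $|\alpha_e|=\varphi(e)$, in such a way that
$\alpha_e$ changes sign when $e$ is reversed. We abbreviate $\tau(G)$ to $\tau$.

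\medskip\noindent$\bullet$ \emph{Upper bound.}
Build a matching greedily, scanning the edges by decreasing phase. Let $\delta_i$
be the phase of the chosen edge at $i$, or $0$ if there is none. Then
$\sum_i\delta_i\le2\pi\tau$, and $\varphi(e)\le\delta_i+\delta_j$ for every edge
$e=(i,j)$.

Let $a$ be efficient, and apply Proposition~\ref{pr:fixedweights} with
$\mu_i=32\delta_i/\pi$. We get $M$ with $\dim\ker M\le64\tau$. In the configuration
$M^{1/2}a$, the vertices within angle $\pi/6$ of a given vertex have total weight
$\mu$ at most $4/3$. By Lemma~\ref{le:net}, every cycle $C$ of the support
satisfies
\[
|\alpha(C)|\le2\sum_{i\in V(C)}\delta_i=\frac\pi{16}\sum_{i\in V(C)}\mu_i
\le\frac\pi{12}\max\Bigl\{1,\frac{6d(C)}\pi\Bigr\}
=\max\Bigl\{\frac\pi{12},\frac{d(C)}2\Bigr\}.
\]
By Lemma~\ref{le:flat}, the whole support is flat. The numbers
$\|M^{1/2}a_i\|z_i$, regarded as vectors of $\RR^2$ if $\FF=\RR$, dominate
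$M^{1/2}a$, strictly so on every edge of positive length. As in the previous proof,
$\ker M$ is a core of $a$.

\medskip\noindent$\bullet$ \emph{Lower bound.}
Let $G$ be full. Take a matching of total phase $\pi\tau$, oriented so that
$\alpha_e\ge0$ on its edges. Each edge of phase greater than $\pi/2$ forms a group
by itself. Collect the other edges into groups greedily, closing a group as soon as
its total phase exceeds $\pi/2$. Every group $A$ then has a total phase
$\theta_A\in(\pi/2,\pi]$, and the leftover edges have total phase at most $\pi/2$.
Hence the number $t$ of groups is at least $\tau-1/2$.

Using edges of gain $1$, link the edges of each group $A$ into a path from a vertex
$x_A$ to a vertex $y_A$, of gain $e^{\ii\theta_A}$. These paths are disjoint. Take
the vectors $a_{x_A}$ orthonormal, set $a_j=\overline{g_e}a_i$ for each edge
$e=(i,j)$ of the paths, and set $a_i=0$ elsewhere.

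Let $b$ be a configuration in $\FF^r$ that dominates $a$. Along the paths, the
$b_i$ are unit vectors and $c_e(b)\ge1$, so $b_{y_A}=e^{-\ii\theta_A}b_{x_A}$. For
two distinct groups $A$ and $B$, write $\ip{b_{x_A}}{b_{x_B}}=\xi+\ii\xi'$ with
$\xi,\xi'$ real. Domination on the edges $x_Ax_B$, $y_Ax_B$ and $x_Ay_B$ of gain
$1$ gives
\[
\xi\ge0,\qquad
\xi\cos\theta_A-\xi'\sin\theta_A\ge0,\qquad
\xi\cos\theta_B+\xi'\sin\theta_B\ge0.
\]
If $\xi>0$, the second inequality forces $\xi'<0$ and the third forces $\xi'>0$.
Hence $\xi=0$. The $t$ vectors $b_{x_A}$ are thus orthonormal for the real inner
product, so $2r\ge t$. We conclude that
$\hr(G)\ge\max\{1,\tau/2-1/4\}\ge(1+\tau)/4$.
\end{proof}

\section{Semidefinite relaxations and S-procedure}
\label{se:appl}

We apply the main results to quadratic minimization in \S\ref{ss:qcqp}, to
multiplicities of ground states in \S\ref{ss:ground}, and to the S-procedure in
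\S\ref{ss:sproc}. In this section, we set
\[
m(G)=\bigl\lfloor\min\{64kL^2,\ 64\tau(G)\}\bigr\rfloor,
\]
with $k$ and $L$ as in~\eqref{eq:constants}. Every efficient configuration has a
core of dimension at most $m(G)$.

\subsection{Quadratic minimization with any number of constraints}
\label{ss:qcqp}

\begin{corollary}
\label{co:qcqp}
Let $q_0,\dots,q_p$ follow $G$, with matrices $\Lambda^0,\dots,\Lambda^p$. Let
$\phi\colon\RR_+^n\to\RR\cup\{+\infty\}$ be convex, let $\beta\in\RR^p$, and let
$r\ge1+m(G)$. Then the problem
\[
\inf\bigl\{q_0(a)+\phi(\|a_1\|^2,\dots,\|a_n\|^2)\bigm|
a\in(\FF^r)^n,\ q_l(a)\le\beta_l\ (1\le l\le p)\bigr\}
\]
has the same value as the convex program
\[
\inf\bigl\{\tr(\Lambda^0X)+\phi(\diag X)\bigm|
X\succeq0,\ \tr(\Lambda^lX)\le\beta_l\ (1\le l\le p)\bigr\}.
\]
If the latter has a solution, it has one of rank at most $1+m(G)$.
\end{corollary}

\begin{proof}
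Every feasible $X$ is the Gram matrix of a configuration. This configuration is
dominated by one of dimension $1+m(G)$, which is feasible and has no larger cost.
Conversely, the Gram matrix of a feasible configuration is feasible with the same
cost.
\end{proof}

Linear terms with arbitrary signs or phases cost one more dimension. They amount to
adding one vertex with a unit vector, and Proposition~\ref{pr:tree} below applies
with a single bag.

\paragraph{Comparison with \cite{Zhang,KK,CDL}.}
For block-signed data, $m(G)=0$ and Corollary~\ref{co:qcqp} is the known exactness
result. For complex data, we get exactness on any graph as soon as $\nu(G)<1/6$.

\paragraph{Comparison with \cite{Barvinok,Pataki,LV,MSFL}.}
On the projective grids of Example~\ref{ex:proj}, the bounds by the number of
constraints and by the treewidth tend to infinity, whereas ours is an absolute
constant. In Example~\ref{ex:sector}, with dense matrices and of order $n^2$
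constraints, both classical bounds are of order $n$. Ours is $1+11n\delta$. By
Theorem~\ref{th:tau}, the order $1+n\delta$ is attained when every pair of vertices
carries the gains $1$ and $e^{\pm\ii\delta}$, where $0\le\delta\le\pi$.

\paragraph{Weighted max-cut.}
In the semidefinite relaxation of max-cut, an edge of positive weight has gain
$-1$. Hence, on a graph with at most $\nu$ vertex-disjoint odd cycles and with
arbitrary nonnegative weights, the relaxation has a solution of rank
$1+O(\nu\log^2(2+\nu))$.

\subsection{Multiplicity of ground states}
\label{ss:ground}

A Hermitian matrix $\Lambda$ has the \emph{strong Arnold property} with respect to
$G$ if $Y=0$ is the only Hermitian matrix that vanishes on the diagonal and on the
edges of $G$ and satisfies $\Lambda Y=0$.

\begin{corollary}
Let $\Lambda\succeq0$ follow $G$, with $\lambda_e>0$ in~\eqref{eq:follows} for every
edge. If $\Lambda$ has the strong Arnold property, then
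$\dim\ker\Lambda\le1+m(G)$.
\end{corollary}

\begin{proof}
Let $X$ be the orthogonal projector onto $\ker\Lambda$, and let $a$ have Gram
matrix $X$. If $b$ dominates $a$, then
$0\le q(b)=-\sum_e\lambda_e(c_e(b)-c_e(a))$. So $a$ is efficient. By
Lemma~\ref{le:efficient}, some $X'\succeq0$ of rank at most $1+m(G)$ agrees with
$X$ on the diagonal and on the edges. Then $\tr(\Lambda X')=0$, hence
$\Lambda X'=0$. The strong Arnold property gives $X=X'$.
\end{proof}

For real patterns, the largest such multiplicity is the signed version of the
parameter of Colin de~Verdi\`ere \cite{CdV}. Its values one and two are
characterized by Arav, Hall, Li and van~der~Holst (see \cite{AHLH} and
\cite{Tanigawa}). The corollary bounds it, almost linearly, by the number of
disjoint frustrated cycles. For complex patterns, $\Lambda$ is a discrete magnetic
Schr\"odinger operator, and the bound is uniform in the potential and in the edge
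weights. It may be compared with the bound in terms of curvature obtained on the
two-dimensional sphere in \cite{BCC}.

\subsection{The S-procedure with vector variables}
\label{ss:sproc}

With scalar variables, the S-procedure is in general lossy for two or more real
constraints \cite{PT}. With vector variables, the number of constraints plays no
role.

\begin{corollary}
Let $q_0,\dots,q_p$ follow $G$, with matrices $\Lambda^0,\dots,\Lambda^p$, and let
$r\ge1+m(G)$. Suppose that some configuration satisfies $q_l<0$ for all $l\ge1$.
Then the following are equivalent:
\begin{enumerate}
\item[\rm(I)] every $a\in(\FF^r)^n$ with $q_l(a)\le0$ for all $l\ge1$ satisfies
$q_0(a)\ge0$;
\item[\rm(C)] there are $y_1,\dots,y_p\ge0$ such that
$\Lambda^0+\sum_ly_l\Lambda^l\succeq0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (C) implies (I). Assume (I). By domination, the set
\[
\{(q_0(a),\dots,q_p(a))\mid a\in(\FF^r)^n\}+\RR_+^{p+1}
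\]
equals $\{(\tr(\Lambda^lX))_{l=0,\dots,p}\mid X\succeq0\}+\RR_+^{p+1}$, so it is a
convex cone. By (I), it does not meet the open negative orthant. Separation gives a
nonzero $y\in\RR_+^{p+1}$ with $\sum_{l=0}^py_l\Lambda^l\succeq0$. The strictly
feasible configuration rules out $y_0=0$, and we divide by $y_0$.
\end{proof}

\section{Conclusion}
\label{se:concl}

The block-signed condition is the case $\nu=0$ of a quantitative statement. On any
graph, for real or complex data and for any number of constraints, the conditional
infimum is convex in a dimension that is almost linear in the frustration packing
number. For full patterns, the least such dimension is of order $1+\tau$.

Three questions remain. We do not know whether the logarithmic factor in
Theorem~\ref{th:nu} can be removed. Our constants are large, and we have not
determined the best bound for real patterns with $\nu=1$. Finally, $\nu$ gives only
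an upper bound for sparse patterns, as a disjoint union of frustrated triangles
shows. Proposition~\ref{pr:tree} accounts for such examples, but it does not
characterize the classes of patterns of bounded rank.

\appendix

\section{More on the hidden convexity rank}
\label{se:app}

\paragraph{Combining frustration and treewidth.}
The decompositions below are of the kind introduced for the independent set problem
in \cite{CGKMW}.

\begin{proposition}
\label{pr:tree}
Let $(V_t)$ be a tree decomposition of $G$, and let $A_t\subset V_t$ be such that
$|(V_t\cap V_{t'})\setminus A_t|\le1$ for every ordered pair of adjacent nodes
$t,t'$. Then
\[
\hr(G)\le\max_t\bigl(|A_t|+\hr(G[V_t\setminus A_t])\bigr).
\]
\end{proposition}

\begin{proof}
Let $r$ be the right-hand side, and let $a$ be a configuration. For a node $t$ and
$i\in V_t$, write $a_i=x_i+y_i$, where $x_i$ is the projection of $a_i$ onto the
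span of $\{a_j\mid j\in A_t\}$. The vectors $y_i$ vanish on $A_t$. On
$V_t\setminus A_t$, replace them by a dominating configuration of dimension
$\hr(G[V_t\setminus A_t])$. This gives a configuration in $\FF^r$ that dominates $a$
on $V_t$. It preserves all norms and all inner products that involve $A_t$, hence
it has the same Gram matrix as $a$ on each $V_t\cap V_{t'}$. Two families in
$\FF^r$ with the same Gram matrix differ by a linear isometry of $\FF^r$. So these
configurations can be glued along the tree.
\end{proof}

The choice $A_t=V_t$ gives the treewidth bound. Together with Theorem~\ref{th:nu},
the proposition bounds the rank whenever $|A_t|$ and $\nu(G[V_t\setminus A_t])$ are
bounded.

\paragraph{Computing a low-rank solution.}
Neither $\nu$ nor the fixed point has to be computed. From a solution of the
relaxation, a second semidefinite program gives an efficient configuration $a$, as
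in Item~1 of Lemma~\ref{le:efficient}. Start from $U=\{0\}$. As long as some edge
$(i,j)$ has $a_i$ and $a_j$ linearly independent modulo $U$, add both vectors to
$U$.

Let $N$ be a core of dimension at most $m(G)$. At each step, a nontrivial
combination of $a_i$ and $a_j$ lies in $N$ and not in $U$, so $\dim(U\cap N)$
increases. The process therefore stops after at most $m(G)$ steps, and $U$ is then
a core. In exact arithmetic, Item~3 of Lemma~\ref{le:efficient} turns it into a
solution of rank at most $1+2m(G)$.

\end{document}
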